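# Arbitrary and Uncomputable Optimal Schedules for Observing Nearly-Markov Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Dance and Silander proved that a threshold policy is optimal for making costly observations of a scalar Gauss-Markov time series, and that the resulting schedules are described by mechanical words. We show that this structure does not extend to any neighbourhood of a stationary model of that kind.

Fix a stationary first-order autoregression, a noise level and a discount factor, all rational. We change the autocovariances by an arbitrarily small total amount, obtaining scalar ARMA series of a fixed order. Among these series, *every* infinite binary word, written in a fixed block code, occurs as the unique optimal schedule. For rational data, the sets of optimal schedules are exactly the non-empty *effectively closed sets*, up to computable homeomorphism. In particular, there is a series with rational autocovariances for which no optimal schedule is computable.

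The proof rests on an embedding theorem, which realises the discounted value of an arbitrary *weighted automaton*, with no error term, as the cost of observing such a series.

## 1. Introduction

Dance and Silander (2017) solved the problem of deciding when to pay for a noisy observation of a Gaussian first-order autoregression. Such a model is rarely exact, so one would like to know how much of the solution survives a small change to the autocovariances. We ask which schedules can then be optimal (Theorem 1), whether an optimal schedule can always be generated by an algorithm (Theorem 2), and how hard it is to compute the optimal cost (Theorem 4).

The rest of the problem is left alone. There is one scalar series, the two actions are to observe it or not, and the uncertainty cost is its posterior variance.

We set out the model (Section 1.1) before taking the three questions in turn (Sections 1.2 to 1.4). An informal account of the construction (Section 1.5) and an outline (Section 1.6) follow.

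### 1.1 Time-Series Model

Let $(S_t : t\in\mathbb Z_+)$ be a centred stationary Gaussian series with autocovariance $R$, where $R(0)=\alpha\in(0,1)$. For a price $\nu>0$ we may observe $Y_t$, which is $S_t$ plus independent Gaussian noise. We choose units so that the noise has variance $1-\alpha$, and hence $Y_t$ has variance one.

A *schedule* is a set $T\subseteq\mathbb Z_+$ of observation times, which we identify with an infinite binary word. For a discount factor $\beta\in(0,1)$, its cost is

$$
J(T):=\sum_{t=0}^\infty\beta^t\Big(\operatorname{Var}(S_t\mid Y_s: s\in T,\ s\le t)+\nu\mathbf 1_{t\in T}\Big).
$$

Posterior variances do not depend on the values observed, so adaptive policies do no better than schedules. An optimal schedule exists because $J$ is continuous on the compact space of infinite binary words.

The first-order autoregression with multiplier $A\in(0,1)$ has $R_{\rm AR}(k):=\alpha A^{|k|}$. This case is the problem of Dance and Silander with variance cost, an uninformative passive action and a stationary prior. (They pay one step before each observation, which rescales the price by $\beta$.)

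We alter $R_{\rm AR}$ only at multiples of one lag $N$. For $\theta\in\mathbb R^q$, let

$$
R_\theta(k):=\begin{cases}\alpha A^{|k|}&\text{if $k=0$ or $N\nmid k$,}\\ \theta_j&\text{if $|k|=Nj$ with $1\le j\le q$,}\\ 0&\text{if $|k|=Nj$ with $j>q$.}\end{cases}
$$

The spectral density $\sum_kR_{\rm AR}(k)e^{ikx}$ is at least $\sigma:=\alpha(1-A)/(1+A)$.

*Throughout the paper, $\alpha,A,\beta\in(0,1)$ are arbitrary fixed rationals and $\epsilon\in(0,\sigma/2]$ is an arbitrary fixed tolerance.* An **instance** is a pair $(\theta,\nu)$ with $\nu>0$ and

$$
\|R_\theta-R_{\rm AR}\|_1:=\sum_{k\in\mathbb Z}|R_\theta(k)-R_{\rm AR}(k)|\le\epsilon .
$$

The spectral density of an instance is positive and rational. It belongs to an ARMA series of orders at most $N$ and $N(q+1)$, so it has a finite-dimensional Kalman filter.

Negative multipliers are covered by replacing $S_t$ with $(-1)^tS_t$. Any other multiplier in $(-1,1)$ can be approximated by non-zero rationals, so our examples come arbitrarily close to those models too.

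A *block code* consists of finite words $\zeta,\zeta_0,\zeta_1$, where $\zeta_0$ and $\zeta_1$ are distinct and of equal length. It maps an infinite binary word $w=w_1w_2\dots$ to the **coded schedule**

$$
\langle w\rangle:=\zeta\,\zeta_{w_1}\zeta_{w_2}\cdots .
$$

*The results of this introduction all hold for a single choice of $N$, $q$ and block code, which depends only on $\alpha,A,\beta$ and $\epsilon$.*

### 1.2 Optimal Schedules as Arbitrary Words

For $R_{\rm AR}$, each prefix of the optimal threshold schedule is a run of one letter followed by a factor of a mechanical word (Dance and Silander, 2017, Section 3 and Appendix A). Only $O(n^4)$ words of length $n$ have this form. Our first question is: *does any comparable restriction hold near $R_{\rm AR}$?*

**Theorem 1.** *There is a family of instances $(\theta(x),\nu(x))$, given by rational functions of one real parameter $x$, with the following property. For every infinite binary word $w$, the unique optimal schedule at $x=\sum_{n\ge1}w_n4^{-n}$ is $\langle w\rangle$.*

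**Proof.** Apply Theorem 6 to the automaton of Proposition 7. ∎

Thus the uniquely optimal schedules along one curve of models have $2^{\Omega(n)}$ prefixes of length $n$. They need not be balanced, recurrent or of zero entropy, and they need not have a limiting rate of observation.

### 1.3 Uncomputable Optimal Schedules

In Theorem 1, the complexity of the schedule is supplied by a real parameter. Our second question removes that source of complexity: *which sets of optimal schedules arise when all the data are rational?*

A set of infinite binary words is *effectively closed* if it consists of the words whose prefixes all lie in some decidable set of finite words. Two sets are *computably homeomorphic* if there is a bijection between them such that, in each direction, an algorithm computes any letter of the image from finitely many letters of the argument.

**Theorem 2.** *The optimal schedules of a rational instance form a non-empty effectively closed set. Conversely, every non-empty effectively closed set is computably homeomorphic to the set of optimal schedules of a rational instance.*

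**Proof.** Let $J_n(T)$ be the sum of the first $n$ terms of $J(T)$. It is a rational number that can be computed from the first $n$ letters of $T$, and $0\le J-J_n\le e_n:=(\alpha+\nu)\beta^n/(1-\beta)$. So $T$ is optimal if and only if $J_n(T)\le\min J_n+e_n$ for all $n$, which proves the first claim. The converse follows from Theorem 6 and Proposition 8. ∎

**Corollary 3.** *There is a rational instance for which no optimal schedule is computable.*

**Proof.** We use a classical example that goes back to Kleene (see Jockusch and Soare, 1972). Consider the words $w$ such that $w_e$ differs from the output of the $e$th program on input $e$, whenever that program halts. This set is non-empty. It is effectively closed, since a prefix of length $n$ can be tested against the first $n$ steps of the first $n$ programs. It has no computable member. ∎

Nearly optimal schedules behave quite differently. They can be found by minimising $J_n$. For average cost, Zhao et al. (2014) show under mild conditions that periodic schedules approach the optimum in any dimension.

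### 1.4 Computing the Optimal Cost

For a scalar random walk, the Whittle index can be approximated in time polynomial in the number of bits required (Dance and Silander, 2015; 2017, Section 9.1). For our instances, minimising $J_n$ by enumeration takes time exponential in that number. Our third question is: *can this exponential dependence be removed when the order of the series is fixed?*

**Theorem 4.** *Let the input be a rational instance $(\theta,\nu)$, with $N$ and $q$ fixed as above.*

1. *It is undecidable whether the eventually periodic schedule $\langle 000\cdots\rangle$ is optimal.*
2. *It is NP-hard to approximate the optimal cost to within $2^{-b}$, where $b$ is given in unary.*

**Proof.** Apply Theorem 6 to the automaton of Proposition 9. If the given machine does not accept its input, then $\langle000\cdots\rangle$ is optimal and costs $J_0(z)$. If it accepts, then that schedule still costs $J_0(z)$, while the optimal cost is at most $J_0(z)-\Lambda(z)\delta^n$. This proves Claim 1.

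For Claim 2, take a nondeterministic polynomial-time machine for satisfiability. Then $n$ is polynomially bounded, and the rationals $\theta(z),\nu(z),J_0(z),\Lambda(z)$ can be computed in polynomial time. So polynomially many bits separate the two cases. ∎

The closest hardness results we know of concern richer models. Madani et al. (2003) prove undecidability for discounted unobservable Markov decision processes, and Balle et al. (2017) deduce a similar result for weighted automata. In those models, each action has its own freely chosen transition matrix. Ye et al. (2021) prove that selecting a fixed set of sensors for a Kalman filter is NP-hard to approximate, when the dimension and the number of sensors are part of the input. Here the actions do not affect the series, there is one scalar sensor, and the order is fixed.

### 1.5 Intuitive Guide to the Paper

We set the price close to the benefit of an isolated observation. Observations are then rare, and small correlations decide when they are made.

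When $\theta=0$, observations at multiples of $N$ are independent. Two observations at any other distance are positively correlated and so partly redundant. This confines optimal schedules to the lattice $N\mathbb Z$.

Next we switch on small correlations on the lattice, which penalise all but a sparse set of distances. The schedule is then forced to consist of prescribed clusters of observations, which we call *tiles*. At regular intervals there is a choice between two tiles, and these choices spell out $w$.

Each pair of positions in consecutive tiles has its own distance. So, although the series is stationary, still smaller correlations can be assigned to these pairs freely. The matrix that turns observations into innovations then contains products of matrices selected by $w$.

Those products enter the cost through the unobserved times between lattice points, where the original autoregression is intact. They enter through a square. We arrange for the quadratic part of this square to telescope, and for the linear part to be the value of the automaton. Finally, we choose the price to cancel all other dependence on $w$.

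### 1.6 Structure of the Paper

Section 2 states the embedding theorem and supplies the automata used above. Section 3 expresses the cost in terms of innovations, and Section 4 treats short gaps and gaps off the lattice. The two claims of the embedding theorem are proved in Sections 5 and 6. Section 7 discusses limitations and open questions. Appendix A proves a lemma that keeps all the data rational.

## 2. Embedding Theorem for Weighted Automata

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the corresponding operator norm.

**Definition 5.** A **weighted automaton** consists of matrices $M_0,M_1\in\mathbb Q^{d\times d}$ and a vector $f\in\mathbb Q^d$. Given an initial vector $z\in\mathbb R^d$ and $\delta\in(0,1)$ with $\delta\max_a\|M_a\|<1$, the *weight* of a finite binary word and the *value* of an infinite one are

$$
F_z(v_1\cdots v_n):=f^\top M_{v_n}\cdots M_{v_1}z,\qquad V_z(w):=\sum_{n\ge1}\delta^nF_z(w_1\cdots w_n).
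$$

**Theorem 6.** *For every weighted automaton there exist $N$, $q$, a block code, a rational $\delta$ as in Definition 5, and functions $\theta(z),\nu(z),J_0(z)$ and $\Lambda(z)>0$ with the following properties. They are rational functions of $z$, with rational coefficients and no poles in $\mathbb R^d$. For each $z\in\mathbb R^d$, the pair $(\theta(z),\nu(z))$ is an instance for which:*

- **E1.** *Every optimal schedule is coded.*
- **E2.** *For every infinite binary word $w$, we have $J(\langle w\rangle)=J_0(z)-\Lambda(z)V_z(w)$.*

Consequently, the optimal schedules are precisely the codes of the maximisers of $V_z$. The proof occupies Sections 3 to 6.

The rest of this section builds three automata. Their direct sum gives the single choice of $N$, $q$ and code promised in Section 1.1, since $z$ can select a summand. The techniques here are standard: see Berstel and Reutenauer (2011) for weighted automata, and Paterson (1970) for comparing words by integer matrices.

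It is convenient to describe an automaton as a deterministic finite-state machine with finitely many real *registers*. Each transition applies a rational affine map to the registers. The output is a rational polynomial of degree at most two in the registers, which may depend on the state.

Such a machine is a weighted automaton. To see this, introduce a coordinate for each state and each monomial of degree at most two. Let it equal the monomial when the machine is in that state, and zero otherwise. Each letter acts linearly on these coordinates.

**Proposition 7.** *There are a weighted automaton and a polynomial map $x\mapsto z(x)$ such that, for every $w$, the unique maximiser of $V_{z(x)}$ at $x=\sum_nw_n4^{-n}$ is $w$.*

**Proof.** Use one register, which starts at $x$ and is updated by $x\mapsto4x-a$ on reading the letter $a$. The output is $-(x-\frac16)^2$.

While the input agrees with $w$, the register lies in $[0,\frac13]$ and the output is at least $-\frac1{36}$. At the first disagreement, the register enters $(-\infty,-\frac23]\cup[1,\infty)$. Both updates preserve this set, and on it the output is at most $-\frac{25}{36}$. ∎

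For the other two automata, fix a nondeterministic Turing machine with a one-way infinite tape and blank symbol $\sqcup$. A configuration is a word in which exactly one tape symbol is marked with the control state. The initial configuration $C_0$ has length at least two, and its first symbol is marked.

A *row* is a word on two tracks, whose upper track is a configuration and whose lower track results from it by one move. Rows form a regular language. A *history* is a word $r_0\#r_1\#\cdots r_k\#$, made of rows, such that

$$
\operatorname{upper}(r_0)\#\cdots\operatorname{upper}(r_k)\#\;=\;C_0\#\operatorname{lower}(r_0){\sqcup}\#\cdots\operatorname{lower}(r_{k-1}){\sqcup}\#. \tag{1}
$$

Histories correspond to finite runs from $C_0$, with one blank appended at each step. We write their symbols in a fixed-length binary code.

Assign distinct non-zero digits, in a sufficiently large base, to the symbols appearing in (1). Distinct words then have distinct integer values, and appending a symbol is an affine map. One register accumulates the left-hand side of (1). Another starts at the value of $C_0\#$ and accumulates the lower tracks, each followed by ${\sqcup}\#$. Two more store its values at the last two row boundaries, the start of the input counting as a boundary. The older of these is the right-hand side of (1).

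If the input is a non-empty sequence of $\#$-terminated rows, let the output be one minus the squared difference of the two sides of (1). Otherwise, let it be zero. This *history automaton* gives weight one to histories and weight at most zero to all other words. Only its initial vector depends on $C_0$, and that vector is integral and computable in polynomial time.

**Proposition 8.** *There is a weighted automaton such that every non-empty effectively closed set is computably homeomorphic to the set of maximisers of $V_z$, for some integer vector $z$.*

**Proof.** Consider a Turing machine whose input is a program deciding a set of finite words. The machine repeatedly guesses one more bit, runs the program on the bits guessed so far, and halts if the program rejects. It is deterministic apart from these guesses. Its infinite runs correspond bijectively to the members of the effectively closed set, and the correspondence is computable in both directions.

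Take the history automaton of this machine. All histories with $k$ rows have the same binary length $n_k$. Hence $V_z(w)\le\sum_k\delta^{n_k}$, and equality requires every prefix of length $n_k$ to be a history. That is, it requires $w$ to describe an infinite run.

Conversely, if $w$ describes an infinite run, then all its other prefixes have weight zero, so equality holds. Such a run exists because the set is non-empty. ∎

**Proposition 9.** *There are a weighted automaton and a polynomial-time map from nondeterministic Turing machines with inputs to integer vectors $z$, such that $V_z(000\cdots)=0$ and the following hold. If the machine does not accept, then $\max V_z=0$. If it accepts in $k$ steps, then $\max V_z\ge\delta^n$, where $n$ is polynomial in $k$ and in the size of the machine and input.*

**Proof.** If the first letter is $0$, let all outputs be zero. If it is $1$, pass the remaining letters to the history automaton of a universal nondeterministic machine with polynomial overhead. Modify that automaton to output zero unless the last row enters the accepting state, which has no moves.

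Without an accepting run, no word has positive weight. Otherwise, take the letter $1$, then an accepting history, then $\#\#\#\cdots$. One prefix of this word has weight one, and all the others have weight zero. ∎

## 3. The Gain of an Observation

Fix a schedule $T$ and a time $s\in T$. Let $K$ be the covariance matrix of the observations made before $s$. For $k\ge0$, put

$$
r_k:=\big(R(s+k-s')\big)_{s'\in T,\,s'<s},\qquad g_k:=r_0^\top K^{-1}r_k,
$$

with $g_k=0$ if $s$ is the first observation.

The *innovation* $\xi_s$ is $Y_s$ minus its conditional mean given the earlier observations. It has variance $h_s=1-g_0$, and $\operatorname{Cov}(S_{s+k},\xi_s)=R(k)-g_k$. We call

$$
G_s:=\frac1{h_s}\sum_{k\ge0}\beta^k\operatorname{Cov}(S_{s+k},\xi_s)^2=\frac{1}{1-g_0}\sum_{k\ge0}\beta^k(R(k)-g_k)^2 \tag{2}
$$

the **gain** of the observation. It does not depend on later observation times.

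**Lemma 10.** *Consider autocovariances with $R(0)=\alpha$ and $\|R-R_{\rm AR}\|_1\le\sigma/2$.*

1. *The cost relative to never observing is*
$$E(T):=J(T)-\frac{\alpha}{1-\beta}=\sum_{s\in T}\beta^s(\nu-G_s).$$
2. *The gain $G_s$ is a Lipschitz function of $R$ in the norm $\|\cdot\|_1$, with a constant $C_1$ that depends only on $\alpha,A,\beta$.*

**Proof.** The innovations are orthogonal, so the posterior variance at time $t$ is $\alpha-\sum_{s\in T,\,s\le t}\operatorname{Cov}(S_t,\xi_s)^2/h_s$. Summing with weights $\beta^t$ gives Claim 1.

The spectral density is at least $\sigma/2$, and so are all eigenvalues of all covariance matrices of observations. Hence $\|K^{-1}\|\le2/\sigma$ and $h_s\ge\sigma/2$. Also $|r_k|\le\|R\|_1$. Replacing $R$ by $R'$ changes each of $K$ and $r_k$ by at most $\|R-R'\|_1$ in norm. So the $g_k$ are bounded and Lipschitz, uniformly in $k$, $s$ and $T$, and Claim 2 follows from (2). ∎

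## 4. Gaps between Observations

The *gap* of an observation, other than the first, is the time since the previous one. An observation is **stray** if its gap is not a multiple of $N$. Write $R_0$ for $R_\theta$ at $\theta=0$, and let

$$
\omega:=\beta A^2,\qquad G_{\rm AR}:=\frac{\alpha^2}{1-\omega},\qquad\Theta:=\alpha^2\sum_{k\ge1,\ N\nmid k}\omega^k,\qquad\bar G:=\alpha^2+\Theta .
$$

The gain of a first observation is $G_{\rm AR}$ under $R_{\rm AR}$, and $\bar G$ under $R_0$.

**Lemma 11.** *For each $D$ there is an $\epsilon'\in(0,\sigma/2]$ such that, if $\|R-R_{\rm AR}\|_1\le\epsilon'$ and $|\nu-G_{\rm AR}|\le\epsilon'$, then all gaps of an optimal schedule are at least $D$.*

**Proof.** Under $R_{\rm AR}$, let $v\le\alpha$ be the variance of $S_s$ given the earlier observations. Then

$$
G_s=\frac{v^2}{(v+1-\alpha)(1-\omega)},
$$

which is strictly increasing in $v$. So $G_s\le G_{\rm AR}$. If the gap is less than $D$, then $v\le\alpha-\alpha^2A^{2D}$, and hence $G_s\le G_{\rm AR}-c_D$ for a constant $c_D>0$.

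Now consider $R$ and $\nu$ as in the statement, and suppose that $s$ has a gap less than $D$. By Lemma 10, deleting $s$ and all later observations lowers the cost by at least

$$
\beta^s\Big(c_D-\frac{(C_1+1)\epsilon'}{1-\beta}\Big),
$$

which is positive for small $\epsilon'$. ∎

**Lemma 12.** *There are $D$, $N_0$ and $c>0$, depending only on $\alpha,A,\beta$, with the following property. Suppose $N\ge N_0$, all gaps of $T$ are at least $D$, and the first stray observation of $T$ is at time $u$ and has gap $i$. Then under $R_0$,*

$$
\sum_{s\in T,\ s\ge u}\beta^s(\bar G-G_s)\ge c\,\beta^uA^{2i}.
$$

**Proof.** In this proof, implied constants depend only on $\alpha,A,\beta$. The absolute row sums of $K-I$ are $O(A^D)$, so $K^{-1}=I+O(A^D)$ for large $D$. Rearranging (2) gives

$$
(1-g_0)(\bar G-G_s)=2\sum_{k\ge0}\beta^kR_0(k)g_k-\bar Gg_0-\sum_{k\ge0}\beta^kg_k^2. \tag{3}
$$

*Stray observations.* Say $s$ is stray, with gap $j\ge D$. The last entry of $r_k$ is $R_0(j+k)$, and the remaining entries have norm $O(A^{j+D})$. Thus, uniformly in $k$,

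$$
g_k=R_0(j)R_0(j+k)+O(A^{2j+D}).
$$

Split the sum of $\omega^k$ over $\{k\ge0:R_0(k)\ne0\}$ as $\Sigma'+\Sigma''$, where $\Sigma''$ collects the terms with $N\mid j+k$. The right-hand side of (3) equals

$$
\alpha^3A^{2j}\big(2\Sigma'-\alpha(\Sigma'+\Sigma'')\big)+O(A^{2j+D}).
$$

The term $k=0$ belongs to $\Sigma'$, and $\Sigma''\le\omega/(1-\omega^N)$. So for large $N$,

$$
2\Sigma'-\alpha(\Sigma'+\Sigma'')\ge\Sigma'-\Sigma''\ge1-\frac{\omega}{1-\omega^N}\ge\frac{1-\omega}2 .
$$

Put $c:=\alpha^3(1-\omega)/8$. As $0<1-g_0\le1$, for large $D$ we obtain

$$
\bar G-G_s\ge2cA^{2j}. \tag{4}
$$

*Other observations.* Say $s>u$ is not stray. Let $t$ be the last stray observation before $s$, and let $j$ be the gap of $t$. Call an observation before $s$ *old* if it precedes $t$, and *new* otherwise.

All new observations are congruent to $s$ modulo $N$. So $r_0$ is supported on the old ones and has norm $O(A^{s-t+j})$.

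The block of $K$ linking old and new observations has norm $O(A^j)$. Comparing $K$ with its block-diagonal part shows that the same holds for $K^{-1}$. The old part of $r_k$ is $O(A^j)$ and its new part is $O(1)$, so the old part of $K^{-1}r_k$ is $O(A^j)$.

It follows that $g_k=O(A^{s-t+2j})$. Since $1-g_0$ is bounded away from zero, (3) gives $\bar G-G_s=O(A^{s-t+2j})$. The difference $s-t$ is a positive multiple of $N$. So the observations $s$ associated with a given $t$ contribute $O(A^N)\beta^tA^{2j}$ in total, which is at most $c\beta^tA^{2j}$ in absolute value for large $N$.

By (4), each stray observation $t$ and its associated observations together contribute at least $c\beta^tA^{2j}$. Summing over $t$ proves the claim. ∎

We now fix $D$, $N_0$ and $c$ from Lemma 12, and then $\epsilon'$ from Lemma 11. We also fix an even $N\ge N_0$ so large that

$$
\beta^N\le\tfrac1{100},\qquad\|R_0-R_{\rm AR}\|_1<\min\{\epsilon,\epsilon'\},\qquad|\bar G-G_{\rm AR}|<\epsilon'. \tag{5}
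$$

Put $\gamma:=\beta^N$ and $\lambda:=A^N$. Since $N$ is even, $\gamma^{1/2}$ is rational.

## 5. Optimal Schedules are Coded (E1)

A *lattice schedule* is a subset of $N\mathbb Z_+$. When discussing lattice schedules we count time in units of $N$. Thus $Y_s$, $\xi_s$, $h_s$ and $G_s$ refer to the original time $Ns$, and the discount factor is $\gamma$.

### 5.1 Tiles

Let $d$ be the dimension of the automaton. There are four disjoint sets of *sites*, called **tiles** and named $\mathsf I,\mathsf C,\mathsf 0,\mathsf 1$.

- Every tile has $d+8$ *pad* sites.
- Every tile except $\mathsf I$ has $d+4$ *data* sites.
- Tile $\mathsf 1$ also has a *choice* site, and tile $\mathsf C$ also has a *clock* site.

List all sites in the following order: tile $\mathsf I$, the choice site, tile $\mathsf 0$, the rest of tile $\mathsf 1$, tile $\mathsf C$. Number them $0,\dots,H-1$ and give site $i$ the *phase* $p_i:=10^i-1$. Put $L:=10^{H+1}$ and $q:=3L/2$.

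To place a tile in *layer* $\ell$ means to observe at the times $\ell L+p_i$ for its sites $i$. The schedule $\langle w\rangle$ places

$$
\mathsf I,\ \mathsf C,\ w_1,\ \mathsf C,\ w_2,\ \mathsf C,\ \dots
$$

in layers $0,1,2,\dots$. This is a block code whose three words have length $2NL$ in original time. Sites in equal or adjacent layers are less than $q$ apart, and all other pairs are more than $q$ apart.

Write $X\to X'$ if tile $X'$ can follow tile $X$. A distance is **legal** if it has one of the forms

- $p_j-p_i$, for sites $i<j$ of one tile;
- $L+p_j-p_i$, for sites $i\in X$ and $j\in X'$ with $X\to X'$.

The other distances in $\{1,\dots,q\}$ are **illegal**.

The differences $p_j-p_i$ with $i\ne j$ are distinct modulo $L$, so a legal distance determines its ordered pair of sites. This use of sets with distinct differences is familiar from embeddings of graphs in Cayley graphs (Babai and Sós, 1985).

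**Lemma 13.** *Suppose $T^*$ is coded and $t\in\mathbb Z_+\setminus T^*$, and let $Z:=T^*\cap[0,t)$. Then either $t$ is at an illegal distance from an element of $Z$, or $Z\cup\{t\}$ is the restriction to $[0,t]$ of a coded schedule.*

**Proof.** The first three elements of $T^*$ are $0,9,99$, and the only legal distances below $99$ are $9$ and $90$. So if $Z=\{0\}$, then $t$ is illegal. If $Z=\{0,9\}$, then $t$ or $t-9$ is illegal.

Otherwise, assume that $t$ is not at an illegal distance from any element of $Z$. Let $\ell$ be the last layer in which $Z$ contains at least three sites, and choose three of them, $i_1,i_2,i_3$. Time $t$ precedes the third site of $T^*$ in layer $\ell+1$. So its distances from these three sites are at most $q$, and are therefore legal.

Let these distances belong to the pairs of sites $(a_n,b_n)$, for $n=1,2,3$. Then

$$
t+1\equiv10^{i_n}+10^{b_n}-10^{a_n}\pmod L .
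$$

The three right-hand sides have absolute value below $L/2$, so they are equal as integers. A non-trivial combination of powers of ten with integer coefficients in $[-3,3]$ cannot vanish. Hence the three vectors $e_{i_n}+e_{b_n}-e_{a_n}$ are equal, where the $e_i$ are unit coordinate vectors.

Suppose $a_1\ne i_1$. As $a_1\ne b_1$, the common vector has a negative entry, so $a_n\ne i_n$ for every $n$. It is then positive at $i_1,i_2$ and $i_3$, although it has at most two positive entries. This contradiction shows that $a_1=i_1$.

Thus $t$ is a site of the tile in layer $\ell$, or a site in layer $\ell+1$ of a tile that can follow it. As $t\notin T^*$, it must lie in layer $\ell+1$, in whichever of the tiles $\mathsf 0,\mathsf 1$ is not used there by $T^*$.

Within a layer, all distances between tiles $\mathsf 0$ and $\mathsf 1$ are illegal. So $t$ precedes every site of $T^*$ in that layer. By the ordering of sites, $t$ is the choice site, and the second alternative holds. ∎

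### 5.2 Penalising Illegal Distances

Let $j_*$ be the legal distance from the clock site to the choice site in the next layer. Define $U(j):=3$ for illegal $j$, $U(j_*):=1$, and $U(j):=0$ for all other $j\ge1$. We consider a small parameter $\rho>0$ and data of the following form.

**Condition P.** *For a constant $C_0$ independent of $\rho$, and some $\mu\in[\frac12,\frac32]$,*

$$
|\theta_j-\rho\lambda^{-j}U(j)|\le C_0\rho^2\quad(1\le j\le q),\qquad\nu=\bar G-2\Theta\rho\mu .
$$

By (5), for small $\rho$ such a pair is an instance and satisfies the hypotheses of Lemma 11. From now on, implied constants may depend on everything fixed so far, including the automaton and $C_0$. They do not depend on $\rho$, $\mu$, the initial vector $z$ or the schedule.

For a lattice schedule, write $\xi_s$ as a linear combination of the observations $Y_{s'}$ with $s'\le s$. Let $m_s$ be the number obtained by replacing each $Y_{s'}$ with $\lambda^{-s'}$.

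If an original time $t>Ns$ is not a multiple of $N$, then $\operatorname{Cov}(S_t,Y_{s'})=\alpha A^t\lambda^{-s'}$, and so $\operatorname{Cov}(S_t,\xi_s)=\alpha A^tm_s$. Therefore (2) splits exactly as

$$
G_s=G_s^{\rm lat}+\frac{\Theta\,(\lambda^sm_s)^2}{h_s},\qquad G_s^{\rm lat}:=\frac1{h_s}\sum_{j\ge0}\gamma^j\operatorname{Cov}(S_{N(s+j)},\xi_s)^2. \tag{6}
$$

Define the *charge* of an observation as $\chi_s:=(\nu-G_s)/(2\Theta\rho)$, so that $E(T)=2\Theta\rho\sum_{s\in T}\gamma^s\chi_s$.

**Lemma 14.** *Suppose Condition P holds and $\rho$ is small enough. Then for every lattice schedule $T$ and every $s\in T$,*

$$
\Big|\chi_s+\mu-\sum_{s'\in T,\ s'<s}U(s-s')\Big|\le\frac1{10}.
$$

**Proof.** On the lattice, $K=I+O(\rho)$ and $|r_{Nj}|=O(\rho)$, uniformly in $j\ge0$. Thus $h_s=1+O(\rho^2)$. The covariance in (6) is $\alpha+O(\rho^2)$ for $j=0$ and $O(\rho)$ for $j\ge1$, so $G_s^{\rm lat}=\alpha^2+O(\rho^2)$.

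The vector $(\lambda^{s-s'})_{s'}$, indexed by the earlier observations, has bounded norm. Hence

$$
\lambda^sm_s=1-r_0^\top K^{-1}(\lambda^{s-s'})_{s'}=1-\rho\sum_{s'}U(s-s')+O(\rho^2).
$$

Substituting in (6) gives $G_s=\bar G-2\Theta\rho\sum_{s'}U(s-s')+O(\rho^2)$, and the claim follows. ∎

In particular, every charge is at least $-2$. A coded schedule contains no illegal distance, and it contains the distance $j_*$ only from a clock site to the next choice site. So its charges lie in $[-2,2]$, and they are at most $-\frac25$ except at choice sites.

The coded schedules form a closed set. So any other lattice schedule $T$ has a *first deviation*, which is the least $t$ such that no coded schedule agrees with $T$ on $[0,t]$.

**Lemma 15.** *Under the hypotheses of Lemma 14, suppose a lattice schedule $T$ has its first deviation at $t$. Then some coded schedule $T^*$ satisfies $E(T)-E(T^*)\ge\Theta\rho\gamma^t/2$.*

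**Proof.** Choose a coded $T^*$ that agrees with $T$ before $t$. The two schedules differ at $t$.

If $t\in T^*$, then $t$ is not a choice site, since otherwise using tile $\mathsf 0$ in that layer would give agreement with $T$ on $[0,t]$. So $T^*$ has charge at most $-\frac25$ at $t$.

If $t\in T$, then Lemma 13 provides an illegal distance. So $T$ has charge at least $3-\frac32-\frac1{10}>\frac25$ at $t$.

Bounding the later charges of $T$ below by $-2$ and those of $T^*$ above by $2$, in both cases we get

$$
E(T)-E(T^*)\ge2\Theta\rho\gamma^t\Big(\frac25-\frac{4\gamma}{1-\gamma}\Big)\ge\frac{\Theta\rho\gamma^t}2 .\qquad∎
$$

**Proposition 16.** *Suppose Condition P holds and $\rho$ is small enough. Then every optimal schedule is coded.*

**Proof.** In this proof we use original time. Let $T$ be optimal. Lemma 14 gives $E(\{0\})<0$, so $E(T)<0$. Hence $0\in T$, since otherwise shifting $T$ one step earlier would divide $E(T)$ by $\beta$, by stationarity. By Lemma 11, all gaps are at least $D$.

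Suppose $T$ has a stray observation, and let the first be at time $u$ with gap $i$. Then $T':=T\cap[0,u)$ is a finite lattice schedule with last element $u-i$. Both $\|R_\theta-R_0\|_1$ and $|\nu-\bar G|$ are $O(\rho)$. So Lemmas 10 and 12 give a constant $C_2$, independent of $\rho$, with

$$
E(T)-E(T')\ge\beta^u(cA^{2i}-C_2\rho).
$$

Coded schedules have no gap longer than $Nq$, so the first deviation of $T'$ occurs by time $u-i+Nq$. Lemma 15 and the optimality of $T$ then give

$$
E(T)-E(T')\le-\tfrac12\Theta\rho\,\beta^{u-i+Nq}.
$$

Together, these inequalities say that

$$
\frac{cA^{2i}}{\rho}+\frac12\Theta\beta^{Nq-i}\le C_2 .
$$

The second term bounds $i$ independently of $\rho$. For such $i$, the first term exceeds $C_2$ once $\rho$ is small enough, which is a contradiction.

So $T$ is a lattice schedule, and Lemma 15 shows that it is coded. ∎

## 6. Exact Cost of Coded Schedules (E2)

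Condition P leaves us free to choose autocovariances of order $\eta:=\rho^2$ at legal distances. We take $\rho$ rational and use the following lemma, which is proved in Appendix A.

**Lemma 17.** *Suppose $\pi\in\mathbb Q^{n+4}$ is non-zero, $e\in\mathbb Q^n$, and $\Psi\in\mathbb Q^{n\times n}$ is a symmetric matrix such that $\Psi-ee^\top/|\pi|^2$ is positive definite. Then some $P\in\mathbb Q^{(n+4)\times n}$ satisfies $P^\top\pi=e$ and $P^\top P=\Psi$.*

### 6.1 Couplings between Tiles

Put $\tau:=\gamma^{1/2}\lambda$. For a tile $X$, define

$$
\pi_X:=(\gamma^{p_i/2})_i,\qquad b_X:=(\lambda^{-p_i})_i,\qquad\Gamma_X:=\operatorname{diag}(\tau^{p_i})_i,
$$

where $i$ ranges over its data sites. Let $b'_X:=(\lambda^{-p_i})_i$, where $i$ ranges over its pad sites.

For small $\eta$, Lemma 17 gives rational $(d+4)\times d$ matrices $P_{\mathsf C},P_0,P_1$ such that, for $a\in\{0,1\}$,

$$
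\begin{aligned}
P_{\mathsf C}^\top\pi_{\mathsf C}&=0,&P_{\mathsf C}^\top P_{\mathsf C}&=I,\\
P_a^\top\pi_a&=\eta^2M_a^\top f,\qquad&P_a^\top P_a&=\Psi_a:=I-(\eta^2+\eta^4)M_a^\top M_a .
\end{aligned}\tag{7}
$$

Their norms are at most one. For the transitions $\mathsf C\to a$ and $a\to\mathsf C$, set

$$
\Phi_{\mathsf Ca}:=\eta P_aP_{\mathsf C}^\top,\qquad\Phi_{a\mathsf C}:=\eta P_{\mathsf C}M_a\Psi_a^{-1}P_a^\top,\qquad B_{XX'}:=-\tau^{-L}\Gamma_{X'}^{-1}\Phi_{XX'}\Gamma_X . \tag{8}
$$

All of these matrices are $O(\eta)$.

Let $h:=1-\kappa\eta^2$, where $\kappa$ is a large rational constant independent of $\eta$. For each of these four transitions, Lemma 17 gives a rational $(d+4)\times(d+8)$ matrix $W_{XX'}$ with

$$
hB_{XX'}B_{XX'}^\top+W_{XX'}W_{XX'}^\top=(1-h)I,\qquad B_{XX'}b_X+W_{XX'}b'_X=0. \tag{9}
$$

Here the lemma is applied to find $W_{XX'}^\top$, with $\pi=b'_X$. The matrix that must be positive definite is $\kappa\eta^2I-O(\eta^2)$, with an implied constant independent of $\kappa$. So a large $\kappa$ suffices.

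The transition $\mathsf I\to\mathsf C$ loads the initial vector $z$. Write $b':=b'_{\mathsf I}$, and use Lemma 17 to choose a rational $W$ with $WW^\top=(1-h)I$ and $Wb'=0$. Let

$$
x:=b'+W^\top\Gamma_{\mathsf C}^{-1}P_{\mathsf C}z,\qquad W_{\mathsf{IC}}:=W\Big(I-\frac{2xx^\top}{|x|^2}\Big).
$$

As $x^\top b'=|b'|^2$, the vector $x$ never vanishes. The matrix in parentheses is orthogonal, and direct substitution gives

$$
W_{\mathsf{IC}}W_{\mathsf{IC}}^\top=(1-h)I,\qquad-\tau^L\Gamma_{\mathsf C}W_{\mathsf{IC}}b'=P_{\mathsf C}z_0, \tag{10}
$$

where

$$
z_0:=\varsigma(z)z,\qquad \varsigma(z):=\frac{2\tau^L(1-h)|b'|^2}{|x|^2}>0 .
$$

By (9) and (10), every $W_{XX'}$ is $O(\eta)$ and $|z_0|=O(\eta)$, uniformly in $z$.

### 6.2 Autocovariances and Innovations

We now define $\theta=\theta(z)$.

- If $j$ is illegal or $j=j_*$, put $\theta_j:=\rho\lambda^{-j}U(j)$.
- If $j$ is the legal distance from a data site of $X$ to a data site of a following tile $X'$, let $\theta_j$ be the corresponding entry of $hB_{XX'}$.
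- If $j$ is the legal distance from a pad site of $X$ to a data site of a following tile $X'$, let $\theta_j$ be the corresponding entry of $W_{XX'}$.
- At all other legal distances, put $\theta_j:=0$.

This is consistent because a legal distance determines its pair of sites. The bound on $\theta$ in Condition P holds with $C_0$ independent of $z$.

**Lemma 18.** *Under a coded schedule, the innovations have variance $1$ at pad and clock sites, $h$ at data sites, and $1-\theta_{j_*}^2$ at choice sites. At pad and clock sites $Y_s=\xi_s$, and at choice sites $Y_s=\xi_s+\theta_{j_*}\xi_{s-j_*}$. If layers $\ell$ and $\ell+1$ hold tiles $X$ and $X'$, then*

$$
Y^{\rm data}_{\ell+1}=\xi^{\rm data}_{\ell+1}+B_{XX'}\xi^{\rm data}_\ell+W_{XX'}\xi^{\rm pad}_\ell, \tag{11}
$$

*where the term in $B_{XX'}$ is absent for $X=\mathsf I$.*

**Proof.** Take independent centred Gaussian variables $\xi_s$ with the stated variances, and define variables $Y_s$ by the stated relations.

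By (9) and (10), the $Y_s$ within a layer are uncorrelated and have variance one. The only non-zero covariances between adjacent layers are $\theta_{j_*}$ and the entries of $hB_{XX'}$ and $W_{XX'}$. Layers further apart share no $\xi_s$, so they are uncorrelated. Hence these variables have exactly the law of the observations under $R_\theta$.

The relations express each $Y_s$ as $\xi_s$ plus a combination of earlier $\xi_{s'}$, so the $\xi_s$ are the innovations. ∎

### 6.3 Summing the Gains

**Proposition 19.** *There are $J_1$ and $\Delta$, affine in $\nu$ and independent of $w$, such that*

$$
J(\langle w\rangle)=J_1+\Delta\sum_{n\ge1}\gamma^{2nL}w_n-\Lambda(z)V_z(w),\qquad\delta:=\gamma^L\eta^2,\quad\Lambda(z):=\frac{2\eta\Theta\varsigma(z)}h .
$$

*The coefficients of $J_1$ and $\Delta$ are rational functions of $z$ over $\mathbb Q$, with no real poles. The coefficient of $\nu$ in $\Delta$ does not depend on $z$. Also, $\Lambda(z)V_z(w)=O(\eta^2)$, uniformly in $z$ and $w$.*

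**Proof.** The relations of Lemma 18 remain true when $Y_s$ is replaced by $\lambda^{-s}$ and $\xi_s$ by $m_s$. So $\lambda^sm_s=1$ at pad and clock sites, and $\lambda^sm_s=1-\rho$ at choice sites. At data sites, put $y_s:=\tau^s(m_s-\lambda^{-s})$, so that

$$
\gamma^s(\lambda^sm_s)^2=\gamma^s+2\gamma^{s/2}y_s+y_s^2. \tag{12}
$$

Let $y^{(\ell)}$ be the vector of the $y_s$ in layer $\ell$. Equations (10) and (11) give $y^{(1)}=P_{\mathsf C}z_0$. For $\ell\ge1$, the second equation of (9) cancels the constant terms in (11), leaving

$$
y^{(\ell+1)}=-\tau^L\Gamma_{X'}B_{XX'}\Gamma_X^{-1}y^{(\ell)}=\Phi_{XX'}y^{(\ell)} .
$$

Define $z_n:=\eta^2M_{w_n}z_{n-1}$, which tends to zero geometrically for small $\eta$. Induction using (7) and (8) gives

$$
y^{(2n)}=\eta P_{w_n}z_{n-1},\qquad y^{(2n+1)}=P_{\mathsf C}z_n .
$$

*Quadratic terms.* The definition of $\Psi_a$ gives $|y^{(2n)}|^2=\eta^2|z_{n-1}|^2-(1+\eta^2)|z_n|^2$. Therefore

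$$
|y^{(2n)}|^2+|y^{(2n+1)}|^2=\eta^2\big(|z_{n-1}|^2-|z_n|^2\big).
$$

Summing, and including layer $1$, we find that $\sum_sy_s^2=(1+\eta^2)|z_0|^2$. This does not depend on $w$.

*Linear terms.* By (7), we have $\pi_{\mathsf C}^\top y^{(2n+1)}=0$ and $\pi_{w_n}^\top y^{(2n)}=\eta f^\top z_n$. Hence

$$
2\sum_s\gamma^{s/2}y_s=2\eta\sum_{n\ge1}\gamma^{nL}f^\top z_n=2\eta\,\varsigma(z)V_z(w).
$$

By (6), this contributes $-\Lambda(z)V_z(w)$ to the cost. It is $O(\eta^2)$ because $|z_0|=O(\eta)$.

*Remaining terms.* These are the prices, the lattice gains $G_s^{\rm lat}$, the terms $\gamma^s$ in (12), and the second term of (6) at sites other than data sites.

For $s$ in layer $\ell$, expand $\xi_s$ in terms of the observations. By Lemma 18, its coefficients on layers $\ell$ and $\ell-1$ depend only on the site and on the tiles in those two layers. Observations in earlier layers are more than $q$ lattice steps before $s$, so they are uncorrelated with $S_{N(s+j)}$ for all $j\ge0$. Thus $G_s^{\rm lat}$ is a finite sum that depends only on the site and those two tiles. It is a polynomial in $\theta$ and the entries of the coupling matrices.

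So for $\ell\ge1$, the remaining terms of layer $\ell$ sum to $\gamma^{\ell L}\varphi(X,X')$ for some function $\varphi$, where $X,X'$ are the tiles in layers $\ell-1,\ell$. Layer $0$ does not depend on $w$. Every odd layer holds $\mathsf C$, so the formula follows with

$$
\Delta:=\varphi(\mathsf C,\mathsf 1)-\varphi(\mathsf C,\mathsf 0)+\gamma^L\big(\varphi(\mathsf 1,\mathsf C)-\varphi(\mathsf 0,\mathsf C)\big).
$$

The price enters $\varphi(X,X')$ only through the term $\nu\sum_{i\in X'}\gamma^{p_i}$. The sums defining $J_1$ are geometric, and the only denominators that involve $z$ are powers of $|x|^2$. This proves the claims about the coefficients. ∎

### 6.4 Choosing the Price

**Proof of Theorem 6.** It remains to find a price that satisfies Condition P and makes $\Delta$ vanish.

The schedules $\langle1000\cdots\rangle$ and $\langle0000\cdots\rangle$ first differ at the choice site in layer $2$, at lattice time $t$, say. By Lemma 14, the charge there is within $\frac1{10}$ of $1-\mu$, and all later charges lie in $[-2,2]$. So the difference of their costs is

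$$
2\Theta\rho\gamma^t(1-\mu+e),\qquad\text{where }|e|\le\frac1{10}+\frac{4\gamma}{1-\gamma}<\frac14 .
$$

By Proposition 19, the same difference equals $\gamma^{2L}\Delta+O(\rho^4)$. For small $\rho$, uniformly in $z$, it follows that $\Delta>0$ at $\mu=\frac12$ and $\Delta<0$ at $\mu=\frac32$.

Fix a rational $\rho$ that meets this requirement and all the earlier ones. As $\Delta$ is affine in $\nu$, it has a unique zero $\nu(z)$, and this zero satisfies Condition P. The slope of $\Delta$ is a non-zero constant, so $\nu(z)$ is a rational function of $z$ over $\mathbb Q$ with no real poles.

Proposition 16 now gives E1. Proposition 19 gives E2, with $J_0(z)$ equal to $J_1$ at the price $\nu(z)$. ∎

## 7. Further Work

The description of optimal schedules by mechanical words fails arbitrarily close to the stationary first-order models. For rational data, the elementary restriction in the first half of Theorem 2 is the only one that survives, up to computable recoding.

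Our examples have very large order, their prices are close to the level at which observation stops being worthwhile, and the cost differences between coded schedules are tiny. They therefore limit exact structural theorems and high-precision algorithms. They do not show that threshold policies perform poorly on slightly misspecified models.

We do not know the least order at which Corollary 3 holds. We also do not know whether similar examples exist near a random walk, or at prices for which observations are frequent. In both cases, observations can no longer be made independent by a small perturbation.

Finally, the proof uses discounting to judge a schedule by its first deviation, and it uses the variance cost to obtain the exact square (12). Extensions to average cost, or to the entropy and precision costs treated by Dance and Silander, would need replacements for these two steps.

## Appendix A. Proof of Lemma 17

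We use Meyer's theorem: a non-degenerate indefinite quadratic form over $\mathbb Q$ in at least five variables has a non-trivial rational zero (Serre, 1973, Chapter IV, Section 3.2).

By completing squares, write

$$
\Psi-\frac{ee^\top}{|\pi|^2}=Z^\top\operatorname{diag}(c_1,\dots,c_n)Z,
$$

with $Z$ rational and each $c_i$ a positive rational. We choose $u_1,\dots,u_n\in\mathbb Q^{n+4}$ in turn, so that $|u_i|^2=c_i$ and $u_i$ is orthogonal to $\pi,u_1,\dots,u_{i-1}$.

At step $i$, the rational vectors satisfying the orthogonality conditions form a space of dimension $n+4-i\ge4$. By Meyer's theorem, the form $|u|^2-c_it^2$ has a non-trivial rational zero with $u$ in this space. Necessarily $t\ne0$, so we may take $u_i:=u/t$.

The matrix

$$
P:=\frac{\pi e^\top}{|\pi|^2}+\begin{pmatrix}u_1&\cdots&u_n\end{pmatrix}Z
$$

then satisfies $P^\top\pi=e$ and $P^\top P=\Psi$. ∎
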